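# ALL STICK-BREAKING DEFINITIONS OF DIRICHLET PRIORS WITH I.I.D. FRACTIONS AND INDEPENDENT I.I.D. COMPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sethuraman's construction of the Dirichlet measure $\mathcal D_\alpha$ averages i.i.d. point masses with stick-breaking weights formed from i.i.d. beta fractions. We allow the fractions any common law on $(0,1]$, replace the point masses by i.i.d. random probability measures independent of the fractions, and ask when the average still has law $\mathcal D_\alpha$. We prove three results.

1. Besides the known Pólya urn constructions, one for each positive integer, there is a second family, one for each even positive integer. It works for every $\alpha$ on every measurable space.
2. If $\alpha$ is not concentrated on finitely many atoms, these two families and a trivial construction are the only ones.
3. If $\alpha$ is concentrated on finitely many atoms, there are always others.

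*Key words and phrases:* Bayesian nonparametrics, Dirichlet measures, distributional equations, exchangeable partitions, stick-breaking.

## 1. Introduction

A Dirichlet random measure can be built by repeatedly breaking a fraction off a stick and spreading the broken piece over the sample space. This paper determines the ways of doing so when the steps are i.i.d. and the size of each fraction is independent of how the piece is spread. The answer is complete for every parameter not concentrated on finitely many atoms, and it includes an infinite family of constructions that appears to be new.

We first fix notation. Let $\alpha$ be a non-zero finite measure on an arbitrary measurable space $(\mathcal X,\mathcal B)$, and put $\theta=\alpha(\mathcal X)$ and $\beta=\alpha/\theta$. The probability measures on $\mathcal X$ carry the $\sigma$-field generated by the maps $P\mapsto P(B)$. The Dirichlet measure $\mathcal D_\alpha$ of Ferguson (1973) is the law under which $(P(B_1),\dots,P(B_l))$ is Dirichlet with parameters $\alpha(B_1),\dots,\alpha(B_l)$ for each measurable partition. We write $(x)_n=x(x+1)\cdots(x+n-1)$. We call $\alpha$ *finitely atomic* if there is a bound on the number of disjoint measurable sets of positive $\alpha$-measure. On the real line this means that $\alpha$ has finite support.

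A *scheme* is an independent pair $(W,R)$, in which $W$ takes values in $(0,1]$ and $R$ is a random probability measure on $\mathcal X$. Schemes with the same law are identified. From i.i.d. copies $(W_n,R_n)$ of the pair, form

$$P=\sum_{n=1}^\infty p_nR_n,\qquad p_n=W_n\prod_{m<n}(1-W_m).\tag{1.1}$$

The weights sum to one almost surely. Allowing $W=0$ would only insert null terms. We say that the scheme *yields* $\mathcal D_\alpha$ if $P$ has law $\mathcal D_\alpha$. The *trivial scheme* has $W=1$ and $R\sim\mathcal D_\alpha$.

Theorem 3.4 of Sethuraman (1994) says that $W\sim\mathrm{Beta}(1,\theta)$ and $R=\delta_Y$, with $Y\sim\beta$, yield $\mathcal D_\alpha$. In Section 2 we define schemes $\mathrm I_k$, for $k=1,2,\dots$, and $\mathrm{II}_k$, for $k=2,4,\dots$. Sethuraman's scheme is $\mathrm I_1$. We establish the following.

**C1** Every $\mathrm I_k$ and every $\mathrm{II}_k$ yields $\mathcal D_\alpha$, for all $\alpha$.

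**C2** If $\alpha$ is not finitely atomic, no other non-trivial scheme yields $\mathcal D_\alpha$.

**C3** If $\alpha$ is finitely atomic, some other non-trivial scheme yields $\mathcal D_\alpha$.

We next describe the earlier work. The construction $\mathrm I_1$ was announced in Sethuraman and Tiwari (1982), and Feigin and Tweedie (1989) studied the associated Markov chain. The schemes $\mathrm I_k$ are due to Favaro and Walker (2008), who described them through Pólya sequences. They were studied further by Favaro, Guglielmi and Walker (2012), who point out that merging several steps of $\mathrm I_1$ into one does not produce a scheme, because the independence of $W$ and $R$ is lost. Related beta-gamma identities appear in James (2005).

The closest work is that of Hitczenko and Letac (2014). They obtained $\mathrm I_k$ by a transform method, which we borrow in Section 3, and asked whether $W\sim\mathrm{Beta}(c,\theta)$ can be used for non-integer $c$. For the uniform distribution on a $d$-dimensional simplex they showed that a suitable $R$ exists exactly when $c$ is an integer or $c>d$. In all of this work the fraction is taken to be a beta variable. The fractions of $\mathrm{II}_k$ are not beta variables.

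The converse results known to us keep the components as point masses. Björnberg, Mailler, Mörters and Ueltschi (2020) showed that on a two-point space, with $R=\delta_Y$, the law of $P$ determines that of $W$ when the two points have unequal positive probabilities, and need not do so when the probabilities are equal. Pitman (1996), Gnedin, Haulk and Pitman (2010) and Last (2020) obtained characterizations from size-biased sampling. In **C2** nothing is assumed about the law of either $W$ or $R$. In particular, $R$ is not assumed to be discrete or finitely supported.

The paper is arranged as follows. Section 2 defines the two families. Theorem 3.3 of Section 3 proves **C1**, of which the part concerning $\mathrm{II}_k$ is new. Theorems 4.5 and 4.6 of Section 4 prove **C2** and **C3**. Section 5 contains examples. We do not classify the schemes for finitely atomic $\alpha$.

## 2. Two Families of Constructive Definitions

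Fix a positive integer $k$, and let $\Pi$ be a random partition of $\{1,\dots,k\}$. Given that $\Pi$ has blocks of sizes $n_1,\dots,n_l$, let $(\xi_1,\dots,\xi_l)$ be Dirichlet with parameters $n_1,\dots,n_l$, and independently let $Y_1,\dots,Y_l$ be i.i.d. with law $\beta$. Put

$$R=\sum_{i=1}^l\xi_i\delta_{Y_i}.\tag{2.1}$$

Both families have components of this form. They differ in the laws of $\Pi$ and $W$.

**The scheme $\mathrm I_k$, for $k\ge1$.** The fraction $W$ is $\mathrm{Beta}(k,\theta)$. A partition with block sizes $n_1,\dots,n_l$ has the Ewens probability

$$\frac{\theta^l}{(\theta)_k}\prod_{i=1}^l(n_i-1)!.$$

**The scheme $\mathrm{II}_k$, for even $k\ge2$.** The fraction $W$ has density proportional to

$$w^{k-1}(2-w)(1-w)^{\theta-1},\qquad 0<w<1.\tag{2.2}$$

A partition with block sizes $n_1,\dots,n_l$ has probability proportional to

$$\theta^l\prod_{i=1}^l(n_i-1)!\ \int_0^1\prod_{i=1}^l\big\{t^{n_i}+(t-1)^{n_i}\big\}\,dt.\tag{2.3}$$

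The numbers (2.3) are positive. A factor with $n_i$ even is positive, a factor with $n_i$ odd has the sign of $2t-1$, and the number of odd $n_i$ is even because $k$ is even.

Writing $2-w=w+2(1-w)$ shows that the law (2.2) is the mixture

$$\frac{k}{k+2\theta}\,\mathrm{Beta}(k+1,\theta)+\frac{2\theta}{k+2\theta}\,\mathrm{Beta}(k,\theta+1).\tag{2.4}$$

For either family, (1.1) is by construction a random discrete probability measure, with no condition on $(\mathcal X,\mathcal B)$.

## 3. Both Families Yield the Dirichlet Measure $\mathcal D_\alpha$

We begin with two standard lemmas. The first is Sethuraman's reduction to a distributional equation. We write $R(f)=\int f\,dR$. By the Cramér–Wold device, the law of $R$ is determined by the laws of $R(f)$ for positive simple functions $f$.

**Lemma 3.1.** *A scheme $(W,R)$ yields $\mathcal D_\alpha$ if and only if*

$$WR+(1-W)P\sim\mathcal D_\alpha\quad\text{when }P\sim\mathcal D_\alpha\text{ is independent of }(W,R).\tag{3.1}$$

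*For a given law of $W$, at most one law of $R$ satisfies (3.1).*

**Proof.** Splitting off the first term of (1.1) shows that (3.1) is necessary. Conversely, suppose (3.1) holds, and let $P'\sim\mathcal D_\alpha$ be independent of all the $(W_n,R_n)$. Then $\sum_{m\le n}p_mR_m+\prod_{m\le n}(1-W_m)P'$ has law $\mathcal D_\alpha$ for each $n$, and it converges setwise to (1.1) almost surely.

For the last claim, expand $E\{WR(f)+(1-W)P(f)\}^n$. The moment $E\{R(f)^n\}$ appears with coefficient $EW^n>0$, so the moments of the bounded variable $R(f)$ are determined recursively. ∎

For a positive simple function $f$, and for $c>0$ and $u<\min f$, define

$$T_c[R](u)=E\{R(f)-u\}^{-c}.$$

The next lemma is contained in Theorem 2.1 of Hitczenko and Letac (2014, arXiv version). The formula in (c) is the Cifarelli–Regazzini identity.

**Lemma 3.2.**

(a) *We have $T_c[R]'=c\,T_{c+1}[R]$. For fixed $c$, the functions $T_c[R]$, as $f$ varies, determine the law of $R$.*

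(b) *If $R$, $R'$ and $V\sim\mathrm{Beta}(c,c')$ are independent, then $T_{c+c'}[VR+(1-V)R']=T_c[R]\,T_{c'}[R']$.*

(c) *If $P\sim\mathcal D_\alpha$, then $T_\theta[P](u)=\Psi(u):=\exp\{-\int\log(f-u)\,d\alpha\}$.*

**Proof.** Differentiation gives the formula in (a). The derivatives at $u=0$ give the moments $E\{R(f)^{-c-n}\}$, $n\ge0$, which determine the law of $R(f)$. Parts (b) and (c) follow from

$$E\Big(\sum_i\xi_ix_i\Big)^{-\sum_i\gamma_i}=\prod_ix_i^{-\gamma_i},\qquad x_i>0,\tag{3.2}$$

where $\xi$ is Dirichlet with parameters $\gamma_i$. Both sides of (3.2) equal $E\exp\{-\sum_i(x_i-1)\zeta_i\}$ for independent gamma variables $\zeta_i$ with shapes $\gamma_i$. ∎

**Theorem 3.3.** *Let $\alpha$ be any non-zero finite measure on any measurable space. Then $\mathrm I_k$ yields $\mathcal D_\alpha$ for every $k\ge1$, and $\mathrm{II}_k$ yields $\mathcal D_\alpha$ for every even $k\ge2$.*

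**Proof.** Let $P\sim\mathcal D_\alpha$ be independent of $(W,R)$, and put $\sigma_n=\int(f-u)^{-n}d\alpha$. By (2.1) and (3.2),

$$E\big[\{R(f)-u\}^{-k}\mid\Pi\big]=\theta^{-l}\prod_i\sigma_{n_i}.$$

For small $x$,

$$\Psi(u+x)/\Psi(u)=\exp\Big(\sum_{n\ge1}\sigma_nx^n/n\Big).$$

We also use the exponential formula: the $k$th derivative of $\exp(\sum_nb_nx^n/n!)$ at $x=0$ is the sum of $\prod_ib_{n_i}$ over all partitions of $\{1,\dots,k\}$.

For $\mathrm I_k$ these facts give

$$T_k[R]=\frac{\Psi^{(k)}}{(\theta)_k\Psi}=\frac{T_{\theta+k}[P]}{T_\theta[P]},$$

and (3.1) follows from Lemma 3.2. This is the argument of Hitczenko and Letac.

Now consider $\mathrm{II}_k$. Let $C$ be the sum of (2.3) over all partitions, and put $U=T_k[R]$. The exponential formula with $b_n=(n-1)!\,\sigma_n\{t^n+(t-1)^n\}$ gives

$$CU=\int_0^1\frac{\partial^k}{\partial x^k}\,\frac{\Psi(u+tx)\,\Psi(u+(t-1)x)}{\Psi(u)^2}\bigg|_{x=0}dt
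=\frac1{(k+1)\Psi^2}\sum_{j=0}^k(-1)^j\Psi^{(j)}\Psi^{(k-j)}.$$

Here we used Leibniz's rule, the equality $\binom kj\int_0^1t^j(1-t)^{k-j}dt=1/(k+1)$, and the evenness of $k$.

The derivative of the last sum telescopes, as in Lagrange's identity, to

$$\{1+(-1)^k\}\Psi\Psi^{(k+1)}=2\Psi\Psi^{(k+1)}.$$

Differentiating $\Psi^2U$ and dividing by $\Psi$, we therefore obtain

$$\Psi U'+2\Psi'U=\frac{2\,\Psi^{(k+1)}}{(k+1)C}.$$

By Lemma 3.2(a) and (c), this reads

$$k\,T_\theta[P]\,T_{k+1}[R]+2\theta\,T_{\theta+1}[P]\,T_k[R]=\frac{2(\theta)_{k+1}}{(k+1)C}\,T_{\theta+k+1}[P].\tag{3.3}$$

Taking $f=1$ and $u=0$ shows that

$$C=\frac{2(\theta)_{k+1}}{(k+1)(k+2\theta)}.\tag{3.4}$$

By (2.4) and Lemma 3.2(b), the left side of (3.3) is $(k+2\theta)\,T_{\theta+k+1}[WR+(1-W)P]$. Thus $WR+(1-W)P$ and $P$ have the same transform of order $\theta+k+1$. Lemmas 3.2(a) and 3.1 finish the proof. ∎

## 4. The List Is Complete Unless $\alpha$ Is Finitely Atomic

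In Lemmas 4.1 to 4.4 we assume that $\alpha$ is not finitely atomic, that $(W,R)$ satisfies (3.1), and that $\Pr(W<1)>0$.

Lemma 4.1 attaches to $R$ a random sequence of weights. Lemma 4.2 shows that the number of these weights has an entire generating function, which determines the law of $W$. Lemma 4.3 shows that this function is a polynomial with integer zeros, and Lemma 4.4 identifies the two possible laws of $W$.

For $u,v\ge0$ put

$$e(u,v)=E\{W^u(1-W)^v\},$$

with $0^0=1$. For a vector $\mathbf s=(s_1,\dots,s_l)$ of positive numbers, let $|\mathbf s|=\sum_is_i$, let $\mathbf s_S$ be the subvector indexed by $S\subset\{1,\dots,l\}$, and put

$$p(\mathbf s)=\frac{\theta^l\,\Gamma(\theta)\prod_i\Gamma(s_i)}{\Gamma(\theta+|\mathbf s|)}.$$

On integer vectors this is the Ewens formula. Both $p$ and the function $\pi$ below take the value $1$ on the empty vector.

**Lemma 4.1.** *There is a random sequence $r_1\ge r_2\ge\dots\ge0$ with sum one such that the function*

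$$\pi(\mathbf s)=E\sum_{j_1,\dots,j_l\ \mathrm{distinct}}r_{j_1}^{s_1}\cdots r_{j_l}^{s_l}\tag{4.1}$$

*satisfies, for every vector $\mathbf s$ of positive real numbers,*

$$p(\mathbf s)=\sum_{S\subset\{1,\dots,l\}}e(|\mathbf s_S|,|\mathbf s_{S^c}|)\,\pi(\mathbf s_S)\,p(\mathbf s_{S^c}).\tag{4.2}$$

**Proof.** We first define $\pi$ on integer vectors, and then identify it with (4.1).

Let $B_1,\dots,B_l$ be disjoint, put $b_i=\beta(B_i)$, and let $\mathbf n$ be a vector of positive integers. Then

$$E\prod_iP(B_i)^{n_i}=\frac{\prod_i(\theta b_i)_{n_i}}{(\theta)_{|\mathbf n|}},$$

which is $b_1\cdots b_l$ times a polynomial in the $b_i$ with constant term $p(\mathbf n)$. By (3.1), the same moment equals

$$\sum_{0\le m_i\le n_i}\ \prod_i\binom{n_i}{m_i}\;e(|\mathbf m|,|\mathbf n|-|\mathbf m|)\;E\prod_iR(B_i)^{m_i}\;E\prod_iP(B_i)^{n_i-m_i}.$$

Since $e(|\mathbf n|,0)>0$, induction on $|\mathbf n|$ shows that $E\prod_iR(B_i)^{n_i}$ is also $b_1\cdots b_l$ times a polynomial in the $b_i$, whose coefficients do not depend on the sets. Call its constant term $\pi(\mathbf n)$.

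A summand with $0<m_i<n_i$ is divisible by $b_i^2$. Comparing coefficients of $b_1\cdots b_l$ therefore gives (4.2) for integer vectors. It follows by induction that $\pi$ is symmetric. Because $\alpha$ is not finitely atomic, the sets can be chosen with all $b_i$ positive and arbitrarily small. Hence $\pi\ge0$.

Let $\pi^+(\mathbf n)$ be the sum of $\pi$ over the $l+1$ vectors obtained from $\mathbf n$ by raising one entry by $1$ or by appending an entry $1$. The corresponding sum for $p$ equals $p(\mathbf n)$. Summing (4.2) over these $l+1$ vectors gives

$$p(\mathbf n)=\sum_S\big\{e(|\mathbf n_S|+1,|\mathbf n_{S^c}|)\,\pi^+(\mathbf n_S)+e(|\mathbf n_S|,|\mathbf n_{S^c}|+1)\,\pi(\mathbf n_S)\big\}\,p(\mathbf n_{S^c}).$$

Subtract (4.2), and use $e(u,v)=e(u+1,v)+e(u,v+1)$. This leaves

$$\sum_Se(|\mathbf n_S|+1,|\mathbf n_{S^c}|)\,\{\pi^+(\mathbf n_S)-\pi(\mathbf n_S)\}\,p(\mathbf n_{S^c})=0.$$

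Induction on $l\ge0$ yields $\pi^+=\pi$.

A non-negative symmetric function with $\pi(1)=1$ and $\pi^+=\pi$ is the partition probability function of an exchangeable partition of the positive integers. By Kingman's (1978) representation (see Pitman (2006), Chapter 2), there is then a random sequence $r_1\ge r_2\ge\dots\ge0$, with $\sum_jr_j\le1$, such that (4.1) holds for integer vectors with all entries at least $2$. From now on $\pi$ denotes the right side of (4.1).

It remains to pass to real exponents. We have $p(\mathbf s)=\int\prod_ix_i^{s_i}\,d\mu_l$, where $\mu_l$ has density $\theta^l(1-\sum_ix_i)^{\theta-1}/\prod_ix_i$ on $\{x_i>0,\ \sum_ix_i<1\}$. Likewise $\pi(\mathbf s)=\int\prod_ix_i^{s_i}\,d\nu_l$, where $\nu_l$ is the mean measure of the $l$-tuples of positive $r_j$ with distinct indices.

The right side of (4.2) is thus the integral of $\prod_ix_i^{s_i}$ with respect to a measure on $(0,1]^l$. This measure is the sum over $S$ of the images of $\mathcal L(W)\times\nu_{\#S}\times\mu_{l-\#S}$ under

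$$(w,x_S,x_{S^c})\mapsto(wx_S,(1-w)x_{S^c}),$$

restricted to $(0,1]^l$. After multiplication by $\prod_ix_i^2$, this measure and $\mu_l$ are finite and have the same moments. They are therefore equal, and (4.2) holds for all positive $\mathbf s$.

Finally, (4.2) with $\mathbf s=(1)$ gives $E\sum_jr_j=1$, so $\sum_jr_j=1$ almost surely. ∎

Let $N\ge1$ be the number of positive $r_j$, which for the moment may be infinite. Define

$$g(z)=E(z/\theta)^N,\qquad H(s,z)=\frac1\theta\,E\Big\{(z/\theta)^{N-1}\sum_jr_j^s\Big\},\qquad a(s,z)=e(s,z-\theta).$$

The first identity in the next lemma has the form of Wald's identity.

**Lemma 4.2.** *The variable $N$ has all exponential moments, so that $g$ and $H(s,\cdot)$ are entire. For $s>0$ and $z>\theta$,*

$$E(1-W)^{z-\theta}=\frac1{g(z)},\tag{4.3}$$

$$a(s,z)\,H(s,z)=\frac{\Gamma(s)\Gamma(z)}{\Gamma(z+s)}\Big\{1-\frac{g(z)}{g(z+s)}\Big\}.\tag{4.4}$$

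**Proof.** Let $v=z-\theta$ and $\varepsilon=v/n$, and write $\varepsilon^{[l]}$ for the vector with $l$ entries equal to $\varepsilon$. Dividing (4.2) at $\varepsilon^{[n]}$ by $\Gamma(\theta)\{\theta\Gamma(\varepsilon)\}^n$ gives

$$\frac1{\Gamma(z)}=\sum_{l=0}^n\binom nl\frac{\pi(\varepsilon^{[l]})}{\{\theta\Gamma(\varepsilon)\}^l}\,\frac{e(l\varepsilon,v-l\varepsilon)}{\Gamma(z-l\varepsilon)}.\tag{4.5}$$

Let $n\to\infty$ with $l$ fixed. Then $\binom nl\Gamma(\varepsilon)^{-l}\to v^l/l!$, and $\pi(\varepsilon^{[l]})$ increases to $l!\,E\binom Nl$. Since $W>0$, also $e(l\varepsilon,v-l\varepsilon)\to E(1-W)^v$, which is positive.

By Fatou's lemma,

$$E(1+v/\theta)^N\,E(1-W)^v\le1.$$

This holds for every $v>0$, which proves the first assertion.

Since $\Gamma\ge1/2$ on $(0,\infty)$, the $l$th term of (4.5) is at most $2(2v/\theta)^lE\binom Nl$. These bounds are summable, so dominated convergence gives (4.3).

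Next apply (4.2) to $(s,\varepsilon^{[n]})$, and separate the sets $S$ according to whether they contain the first index. We obtain

$$\frac1{\Gamma(z+s)}=\sum_{l=0}^n\frac{\binom nl}{\{\theta\Gamma(\varepsilon)\}^l}\bigg\{\frac{\pi(\varepsilon^{[l]})\,e(l\varepsilon,s+v-l\varepsilon)}{\Gamma(z+s-l\varepsilon)}+\frac{\pi(s,\varepsilon^{[l]})\,e(s+l\varepsilon,v-l\varepsilon)}{\theta\,\Gamma(s)\,\Gamma(z-l\varepsilon)}\bigg\}.$$

Here $\pi(s,\varepsilon^{[l]})$ increases to $l!\,E\{\binom{N-1}l\sum_jr_j^s\}$, and $\sum_jr_j^s\le N$. Dominated convergence applies as before. Using (4.3) at $z+s$, we find

$$\frac1{\Gamma(z+s)}=\frac{g(z)}{g(z+s)\,\Gamma(z+s)}+\frac{H(s,z)\,a(s,z)}{\Gamma(s)\,\Gamma(z)},$$

which is (4.4). ∎

**Lemma 4.3.** *There is a finite set $Z$ of non-negative integers, containing $0$, such that $g(z)=G(z)/G(\theta)$, where $G(z)=\prod_{j\in Z}(z+j)$.*

**Proof.** *Continuation of (4.4).* By the identity theorem, (4.3) holds for $\operatorname{Re}z>\theta$. Hence $g$ has no zeros there, and $1/g(z)\to0$ uniformly as $\operatorname{Re}z\to\infty$.

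Let $\kappa_m(s)=(-1)^m\binom sm$. For $s>0$ these numbers sum to zero and have constant sign for $m>s$. So $\sum_m|\kappa_m(s)|$ is bounded for $s$ in bounded sets. Expanding $W^s$ in powers of $1-W$ gives

$$a(s,z)=\sum_{m=0}^\infty\frac{\kappa_m(s)}{g(z+m)}.\tag{4.6}$$

The tails of this series are uniformly small on bounded subsets of $(0,\infty)\times\mathbb C$.

Thus (4.6) continues $a(s,\cdot)$ to a meromorphic function on $\mathbb C$, with poles only in the countable set

$$\Lambda=\{\zeta-m:\ g(\zeta)=0,\ m=0,1,\dots\}.$$

The function $a$ is jointly continuous for $s>0$ and $z\notin\Lambda$. For each $s>0$, (4.4) holds as an identity between meromorphic functions of $z$. Since $g(0)=0$, the set $\Lambda$ contains the poles of $\Gamma$.

*The zeros of $g$.* Let $g(\zeta)=0$, and choose $s>0$ with $\zeta-s\notin\Lambda$. At $z=\zeta-s$ the left side of (4.4) is analytic, and $\Gamma(z)g(z)$ is analytic and non-zero. Hence $1/(\Gamma g)$ is analytic at $\zeta$. It follows that $\zeta$ is a non-positive integer and a simple zero of $g$. Put $Z=\{j:g(-j)=0\}$. Then $0\in Z$ and $\Lambda=\{0,-1,-2,\dots\}$.

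Choose $w_0<1$ with $\Pr(W\le w_0)>0$. By (4.3),

$$g(\theta+v)\le\frac{(1-w_0)^{-v}}{\Pr(W\le w_0)},\qquad v>0.$$

As $|g(z)|\le g(|z|)$, the function $g$ is of exponential type. Hadamard's factorization theorem gives a real $b_0$ with

$$\frac{g'(z)}{g(z)}=b_0+\frac1z+\sum_{j\in Z\setminus\{0\}}\Big(\frac1{z+j}-\frac1j\Big).$$

The left side is positive for $z>0$. Letting $z\to\infty$ shows that $\sum_{j\in Z\setminus\{0\}}1/j\le b_0$. Therefore

$$\sum_{j\in Z\setminus\{0\}}\frac1j<\infty,\qquad \frac{g'(z)}{g(z)}=b+\sum_{j\in Z}\frac1{z+j}\quad\text{for some }b\ge0.\tag{4.7}$$

In particular, $g'/g$ is strictly decreasing on each real interval free of zeros of $g$. So $g'$ has at most one zero in each such interval.

*A vanishing property.* Let $j\notin Z$ be a positive integer with $g'(-j)\ne0$. We claim that

$$a(s,-s-j)=0\quad\text{for all non-integer }s>0.\tag{4.8}$$

The right side of (4.4) vanishes at $z=-s-j$, because $1/\Gamma(-j)=0$ and $g(-j)\ne0$. The function $s\mapsto H(s,-s-j)$ is analytic for $\operatorname{Re}s>0$ and tends to $g'(-j)\neq0$ as $s\downarrow0$. Its zeros are therefore isolated, and (4.8) follows by continuity.

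*The set $Z$ is finite.* Suppose that such a $j$ is smaller than some element of $Z$. Let $j+m_0$ be the least element of $Z$ above $j$. In (4.6) put $z=-s-j$, and let $s\to m_0$ through non-integers.

The term $m=0$ is unbounded. The terms with $1\le m\le m_0$ are bounded, by the choice of $m_0$. Each term with $m>m_0$ is bounded, because $\kappa_m(m_0)=0$ and the poles of $1/g$ are simple. Since the tails are uniformly small, the sum is unbounded. This contradicts (4.8).

Hence $g'(-j)=0$ for every positive integer $j\notin Z$ with $j<\sup Z$. Two consecutive integers below $\sup Z$ cannot both lie outside $Z$, since $g'$ would then have two zeros in an interval free of zeros of $g$. An infinite $Z$ would therefore violate the convergence in (4.7). So $Z$ is finite, and $g$ is a constant multiple of $e^{bz}G(z)$.

*The constant $b$ is zero.* For all large $j$ we have $j\notin Z$ and $g'(-j)\ne0$, so (4.8) applies. In (4.6) put $z=-s-j$ and let $s\downarrow0$. For $m\ge1$ we have $\kappa_m(s)\sim-s/m$, and for $i\in Z$ we have $g(-i-s)\sim-s\,g'(-i)$. Consequently

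$$0=\frac1{g(-j)}+\sum_{i\in Z}\frac1{(j-i)\,g'(-i)}.$$

As $j\to\infty$ the sum tends to zero, whereas $1/|g(-j)|\to\infty$ if $b>0$. So $b=0$. The normalization follows from $g(\theta)=1$. ∎

The last lemma rests on a factorization of $G(x)-G(y)$. Studying such factorizations through the terms of highest degree is a classical device; see, for example, Fried (1970).

**Lemma 4.4.** *Let $k=\#Z$. Either $W\sim\mathrm{Beta}(k,\theta)$, or $k$ is even and $W$ has the law (2.2).*

**Proof.** *The density of $W$.* Write

$$\frac1{G(z)}=\sum_{j\in Z}\frac{c_j}{z+j},\qquad\varphi(t)=\sum_{j\in Z}c_jt^j.$$

The $c_j$ are non-zero rational numbers, and $1/G(z)=\int_0^1t^{z-1}\varphi(t)\,dt$ for $z>0$. By (4.3) and the uniqueness of moments on $[0,1]$, the variable $1-W$ has density $G(\theta)\,t^{\theta-1}\varphi(t)$.

Expanding $1/G$ at infinity shows that $\sum_jc_jj^m$ is zero for $0\le m\le k-2$ and non-zero for $m=k-1$. So $\varphi$ has a zero of order exactly $k-1$ at $t=1$, and

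$$\varphi(t)=c_0(1-t)^{k-1}Q(t),\qquad Q(t)=\sum_{i=0}^dq_it^i.$$

Here the $q_i$ are rational, $q_0=1$, $q_d\ne0$, $Q(1)\ne0$, and $\max Z=k+d-1$. It is enough to prove that either $Q=1$, or $k$ is even and $Q(t)=1+t$.

*A factorization.* Put $x=z+s$ and $y=z$. Evaluating beta integrals gives

$$a(s,z)=c_0G(\theta)\,\frac{\Gamma(s+k)\Gamma(z)}{\Gamma(x+k+d)}\,D(x,y),\qquad D(x,y)=\sum_{i=0}^dq_i\,(y)_i\,(x+k+i)_{d-i}.$$

The quotient $G^*(x)=(x)_{k+d}/G(x)$ is a polynomial, and (4.4) becomes

$$c_0G(\theta)\,(s)_k\,D(x,y)\,H(s,z)=G^*(x)\{G(x)-G(y)\}.\tag{4.9}$$

Since $g$ has degree $k$, we have $N\le k$. So $H(s,z)$ is a polynomial in $z$ for each $s>0$.

As a polynomial in $z$, $D(z+s,z)$ has the constant leading coefficient $Q(1)$. We can therefore divide the right side of (4.9) by it in $\mathbb R[s][z]$. The remainder vanishes for every $s>0$, and hence identically. Thus $D$ divides $G^*(x)\{G(x)-G(y)\}$ in $\mathbb R[x,y]$.

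The homogeneous part of $D$ of highest degree is $D_0=\sum_iq_iy^ix^{d-i}$. It is divisible neither by $x$ nor by $x-y$, so $D$ has no factor of the form $x+j$ or $x-y$. By unique factorization there is a polynomial $M$ with

$$D(x,y)\,M(x,y)=\frac{G(x)-G(y)}{x-y}.\tag{4.10}$$

*The terms of highest degree.* Let $M_0$ be the homogeneous part of $M$ of highest degree. Then $D_0M_0=(x^k-y^k)/(x-y)$. This product has no repeated factor, so $D_0$ and $M_0$ are coprime. Moreover,

$$Q(t)\ \text{ divides }\ 1+t+\dots+t^{k-1}.\tag{4.11}$$

The zeros of the real polynomial $Q$ thus lie on the unit circle, so $t^dQ(1/t)$ is a constant multiple of $Q(t)$. Setting $t=1$ shows that the constant is $1$. Hence $q_{d-i}=q_i$ for all $i$, and in particular $Q$ is monic.

If $d=0$, then $Q=1$. If $d=1$, then $Q(t)=1+t$, and (4.11) forces $k$ to be even. It remains to exclude $d\ge2$.

*The terms of next highest degree.* Suppose $d\ge2$. The symmetry of $Q$ gives $t^{k+d-1}\varphi(1/t)=\pm\varphi(t)$. So $Z$ is symmetric about $c=(k+d-1)/2$.

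Change variables to $X=x+c$ and $Y=y+c$, which does not affect the parts of highest degree. Then $G(x)=X^k+O(X^{k-2})$, so the right side of (4.10) has no homogeneous part of degree $k-2$ in $(X,Y)$.

Let $D_1$ and $M_1$ be the homogeneous parts of $D$ and $M$, in the new variables, of degree one less than the highest. Then $D_0M_1+D_1M_0=0$. Since $D_0$ and $M_0$ are coprime, $D_0$ divides $D_1$. Comparing degrees, $D_1=0$.

Now

$$(y)_i=Y^i-\tfrac12\,i(k+d-i)\,Y^{i-1}+\cdots,$$

$$(x+k+i-1)_{d-i+1}=X^{d-i+1}+\tfrac12\,(d-i+1)(k+i-1)\,X^{d-i}+\cdots.$$

The vanishing of the coefficient of $Y^{i-1}X^{d-i}$ in $D$ therefore says that

$$i(k+d-i)\,q_i=(d-i+1)(k+i-1)\,q_{i-1},\qquad1\le i\le d.\tag{4.12}$$

In particular, all the $q_i$ are positive. Also,

$$(d-i+1)(k+i-1)-i(k+d-i)=(k-1)(d+1-2i),$$

so $q_i\ge q_{i-1}$ for $i\le(d+1)/2$. By symmetry, $q_i\ge q_1$ for $1\le i\le d-1$. Hence

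$$Q(1)\ge2+(d-1)q_1.\tag{4.13}$$

*The contradiction.* The polynomial $Q$ is monic with rational coefficients. By (4.11) and Gauss's lemma, $Q$ and its cofactor have integer coefficients. Evaluating at $t=1$ gives $Q(1)\le k$.

The case $i=1$ of (4.12) can be written $k(d-q_1)=(d-1)q_1$. So $d-q_1$ is a positive integer, and $k\le(d-1)q_1$. With (4.13) this gives $Q(1)\ge k+2$, a contradiction. ∎

**Theorem 4.5.** *Suppose that $\alpha$ is not finitely atomic. A scheme yields $\mathcal D_\alpha$ if and only if it is the trivial scheme, or $\mathrm I_k$ for some $k\ge1$, or $\mathrm{II}_k$ for some even $k\ge2$.*

**Proof.** Sufficiency is clear for the trivial scheme, and is Theorem 3.3 for the others.

Conversely, let $(W,R)$ yield $\mathcal D_\alpha$. If $W=1$ almost surely, then $R\sim\mathcal D_\alpha$. Otherwise Lemma 4.4 shows that $W$ has the same law as the fraction of some $\mathrm I_k$ or $\mathrm{II}_k$. That scheme also yields $\mathcal D_\alpha$, so by Lemma 3.1 its component has the same law as $R$. ∎

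The hypothesis on $\alpha$ cannot be weakened.

**Theorem 4.6.** *If $\alpha$ is finitely atomic, then $\mathcal D_\alpha$ is yielded by a scheme with $0<\Pr(W=1)<1$. Such a scheme is not among those listed in Theorem 4.5.*

**Proof.** Partition $\mathcal X$ into the largest possible number of sets $A_1,\dots,A_r$ of positive measure, and put $\gamma_i=\alpha(A_i)$. The probability measures $\beta_i=\alpha(\cdot\cap A_i)/\gamma_i$ take only the values $0$ and $1$. Hence $\mathcal D_\alpha$ is the law of $\sum_i\xi_i\beta_i$, where $\xi$ has the finite-dimensional Dirichlet law $\mathcal D_\gamma$. It suffices to solve (3.1) on the simplex.

For a law $\rho$ on the simplex, let $\mathcal T\rho$ be the law of $V\eta+(1-V)\xi$, where $\eta\sim\rho$, $\xi\sim\mathcal D_\gamma$ and $V\sim\mathrm{Beta}(\theta,\theta)$ are independent. Then $\mathcal T$ extends to a positive, mass-preserving linear operator on finite signed measures.

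By Lemma 3.2, $\mathcal T\mathcal D_\gamma=\mathcal D_{2\gamma}$. The density of $\mathcal D_{2\gamma}$ with respect to $\mathcal D_\gamma$ is proportional to $\prod_i\xi_i^{\gamma_i}$, so it is bounded by some $K\ge1$. Consequently $\mathcal T^j\mathcal D_\gamma\le K^j\mathcal D_\gamma$ for all $j$.

Put $\varepsilon=1/(2K)$ and

$$\rho=(1+\varepsilon)\sum_{j=0}^\infty(-\varepsilon)^j\,\mathcal T^j\mathcal D_\gamma.$$

The terms of the sum with $j\ge1$ are together dominated in absolute value by $\mathcal D_\gamma$. So $\rho$ is non-negative. It has mass one, and

$$\frac{\rho+\varepsilon\mathcal T\rho}{1+\varepsilon}=\mathcal D_\gamma.$$

This is (3.1) for a component with law $\rho$ and a fraction that equals $1$ with probability $1/(1+\varepsilon)$ and is otherwise $\mathrm{Beta}(\theta,\theta)$. ∎

## 5. Examples

The simplest new construction is $\mathrm{II}_2$. The integral in (2.3) is $2/3$ for one block and $1/3$ for two blocks. The scheme is therefore

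$$(1-W)^2\sim\mathrm{Beta}(\theta/2,2),\qquad
R=\begin{cases}\delta_{Y_1}&\text{with probability }2/(\theta+2),\\[2pt] \xi\delta_{Y_1}+(1-\xi)\delta_{Y_2}&\text{with probability }\theta/(\theta+2),\end{cases}$$

where $\xi$ is uniform on $(0,1)$. In $\mathrm I_2$, by contrast, the two probabilities are $1/(\theta+1)$ and $\theta/(\theta+1)$.

On a two-point space with $\alpha=(1,1)$, this gives a distributional equation for the uniform law. Let $W$ have density $4w(1-w)(2-w)$. Let $B$ equal $0$ or $1$ with probability $3/8$ each, and be uniform with probability $1/4$. If $X$ is uniform and the three variables are independent, then $WB+(1-W)X$ is uniform.

The two families can also be described together. Take $Z=\{0,\dots,k-1\}$ for $\mathrm I_k$, and $Z=\{0,\dots,k\}\setminus\{k/2\}$ for $\mathrm{II}_k$. Let $\ell$ be the number of draws from $\beta$ used in (2.1). The normalizing constant of the partition law is $(\theta)_k$ in the first case and (3.4) in the second. In both cases it is a multiple of $\prod_{j\in Z}(\theta+j)$ by a factor free of $\theta$. This and a beta integral give

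$$Ez^{\ell}=\prod_{j\in Z}\frac{\theta z+j}{\theta+j},\qquad E(1-W)^v=\prod_{j\in Z}\frac{\theta+j}{\theta+j+v}.$$

Thus $\ell$ is a sum of independent Bernoulli variables, and $1-W$ is a product of independent $\mathrm{Beta}(\theta+j,1)$ variables. In particular,

$$E\{-\log(1-W)\}=\sum_{j\in Z}\frac1{\theta+j}=\frac{E\ell}{\theta}.$$

By the strong law of large numbers, the unassigned mass in (1.1) after steps that use $m$ draws in all is $\exp\{-(1+o(1))\,m/\theta\}$, almost surely. So when $\alpha$ is not finitely atomic, Theorem 4.5 shows that no non-trivial scheme has a better exponential truncation rate per draw than Sethuraman's.

Finally, Theorem 3.3 places no condition on the parameter. It therefore applies to the posterior $\mathcal D_{\alpha+\sum_i\delta_{X_i}}$ given observations $X_1,\dots,X_n$. If $\alpha$ is not finitely atomic, neither is the posterior parameter, and Theorem 4.5 lists all the schemes that yield the posterior.

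## References

Björnberg, J. E., Mailler, C., Mörters, P. and Ueltschi, D. (2020). Characterising random partitions by random colouring. *Electron. Commun. Probab.* **25**. arXiv:1907.05960.

Favaro, S., Guglielmi, A. and Walker, S. G. (2012). A class of measure-valued Markov chains and Bayesian nonparametrics. *Bernoulli* **18**, 1002-1030.

Favaro, S. and Walker, S. G. (2008). A generalized constructive definition for the Dirichlet process. *Statist. Probab. Lett.* **78**, 2836-2838.

Feigin, P. D. and Tweedie, R. L. (1989). Linear functionals and Markov chains associated with Dirichlet processes. *Math. Proc. Cambridge Philos. Soc.* **105**, 579-585.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1**, 209-230.

Fried, M. (1970). On a conjecture of Schur. *Michigan Math. J.* **17**, 41-55.

Gnedin, A., Haulk, C. and Pitman, J. (2010). Characterizations of exchangeable partitions and random discrete distributions by deletion properties. In *Probability and Mathematical Genetics*. Cambridge University Press. arXiv:0909.3642.

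Hitczenko, P. and Letac, G. (2014). Dirichlet and quasi-Bernoulli laws for perpetuities. *J. Appl. Probab.* **51**, 400-416. Preprint version: Perpetuity property of the Dirichlet distribution, arXiv:1204.2315.

James, L. F. (2005). Functionals of Dirichlet processes, the Cifarelli–Regazzini identity and beta-gamma processes. *Ann. Statist.* **33**, 647-660.

Kingman, J. F. C. (1978). The representation of partition structures. *J. London Math. Soc.* (2) **18**, 374-380.

Last, G. (2020). An integral characterization of the Dirichlet process. *J. Theoret. Probab.* **33**. arXiv:1803.11465.

Pitman, J. (1996). Random discrete distributions invariant under size-biased permutation. *Adv. in Appl. Probab.* **28**, 525-539.

Pitman, J. (2006). *Combinatorial Stochastic Processes*. Lecture Notes in Math. **1875**. Springer, Berlin.

Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica* **4**, 639-650.

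Sethuraman, J. and Tiwari, R. C. (1982). Convergence of Dirichlet measures and the interpretation of their parameter. *Statistical Decision Theory and Related Topics III* **2**, 305-315.
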